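# The Price of Quasi-Cyclicity in Rényi Smoothing Above Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan and Ling showed that random linear codes attain the optimal smoothing bound in every Rényi order $\alpha\in(1,\infty)$. Their corresponding result for quasi-cyclic codes covers only $\alpha<2$. We prove that it fails for every $\alpha>2$, and we compute how much additional entropy is needed.

Consider systematic binary quasi-cyclic codes with $k$ information blocks and $m$ check blocks of prime length $t$, where $2$ is primitive modulo $t$. The noise is arbitrary, subject to a parity condition. For the exponential moment of the divergence, the worst-case price is exactly
$$\min\{k,\lfloor\alpha\rfloor-1\}\cdot\frac{\alpha-2}{\alpha-1}$$
blocks of entropy. It jumps at the orders $3,\dots,k+1$. With $g\ge0$ further bits, the worst-case moment is $1+2^{-(\alpha-1)g}+o(1)$.

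For the expected divergence, the price lies strictly between zero and one block. It equals $1-2/\alpha$ when $m=1$ and $\alpha$ is an integer dividing $t-1$. Here a single noise distribution defeats every code in the ensemble.

## 1 Introduction

**Smoothing in Rényi Divergence.** A code $C\subseteq\mathbb F_2^n$ of rate $R$ smooths a noise vector $N$ if a random codeword plus $N$ is nearly uniform. In Rényi divergence of order $\alpha$, this requires $H_\alpha(N)\ge n(1-R)-o(1)$. For $1<\alpha\le2$, the kernels of any universal linear hash family essentially meet this bound [BBCM95, Hay11]. Random linear codes meet it in higher orders too. Pathegama and Barg [PB24] proved this for integer orders, and Yan and Ling [YL24] for real orders.

**Quasi-Cyclic Codes.** Cryptographic schemes such as BIKE and HQC shorten their keys by using a few circulant blocks, whose length $t$ is a prime with $2$ as a primitive root. Yan and Ling proved that the two-block ensemble smooths parity-balanced noise at the optimal rate for $1<\alpha<2$. Higher orders give tighter security reductions [BLR+18]. This raises the question: *is the restriction on the order real, and if so, how much entropy does the quasi-cyclic structure cost?*

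**Main Contributions.** We answer this question for systematic codes with such a block length, with fixed numbers $k$ and $m$ of information and check blocks, and for the worst parity-balanced noise of a given entropy. We say that the price is $\Delta$ blocks if the entropy threshold is $n(1-R)+\Delta t+o(t)$. Two quantities are bounded in [YL24], and their prices turn out to differ.

1. For the moment $\mathbb E\,2^{(\alpha-1)D_\alpha}$, the price is $\min\{k,\lfloor\alpha\rfloor-1\}(\alpha-2)/(\alpha-1)$ for every real $\alpha>2$. We also find the worst-case moment above the threshold, up to an exponentially small additive error. Inside each jump it tends to $2$ (Theorem 1).
2. For the mean $\mathbb E\,D_\alpha$, the price is at least $\frac{\alpha-2}{2(\alpha-1)}$ and at most $\frac{m(\alpha-2)}{m(\alpha-1)+1}$. It is exactly $1-2/\alpha$ if $m=1$ and $\alpha$ is an integer dividing $t-1$ (Theorems 2 and 3).

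For example, take rate $1/2$ and order $3$. Random linear codes need entropy $n/2$. Double circulant codes need $3n/4$ for the moment, and $2n/3$ for the mean when $3\mid t-1$.

Section 2 fixes notation. Section 3 treats the moment and Section 4 the mean. Section 5 applies the results to security reductions.

The closest earlier results are the following.

(a) The moment bound of [PB24], for integer $\alpha$ and random linear codes over a large field $\mathbb F_q$, takes effect at an entropy surplus of $\alpha-1$ symbols. A symbol corresponds here to an entire block, so that bound gives nothing for two blocks. Our field-level results give the exact surplus for systematic codes in every real order above two.

(b) Dhar and Dvir [DD24] used Kakeya estimates to obtain $\ell_\infty$ guarantees for linear hashing, and Lund [Lun26] continued this work. Section 4.2 borrows that idea and obtains a surplus below one symbol for finite orders. Alon et al. [ADM+99] showed that, over a field of square order, one planar set can have a large bucket under every linear map. Theorem 2 builds on this phenomenon, using subfields of any index.

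(c) The top step of our formula, $k(\alpha-2)/(\alpha-1)$, matches a Euclidean projection theorem of Dąbrowski, Orponen and Villa [DOV22], proved by interpolation between $L^2$ and $L^\infty$. We combine such an interpolation with a count of affinely independent tuples, a familiar device for $k$-plane transforms (see [KK16]). The lower steps come from dividing each coset between these two arguments.

## 2 Preliminary

Fix a real $\alpha>2$ and integers $k,m\ge1$, and put $\rho=\alpha-1$ and $\ell=k+m$. Implied constants, and a constant $c>0$ that may change from line to line, depend only on $\alpha,k,m$ and on any fixed parameter $\Delta$. Logarithms are binary. The letter $U$ denotes a uniform distribution, and norms are taken with respect to uniform probability measures.

### 2.1 Rényi Entropy and Divergence

For distributions on a finite set,
$$H_\alpha(P)=-\frac1\rho\log\sum_xP(x)^\alpha,\qquad D_\alpha(P\|Q)=\frac1\rho\log\sum_xP(x)^\alpha Q(x)^{-\rho}.$$
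If $P$ has density $f$ with respect to $U$, then $2^{\rho D_\alpha(P\|U)}=\|f\|_\alpha^\alpha$. We write
$$D_\alpha(C,N)=D_\alpha(U_C+N\,\|\,U),$$
where $U_C$ is a uniform codeword independent of $N$.

### 2.2 Quasi-Cyclic Codes

Except in Section 3.4, $t$ is an odd prime modulo which $2$ is primitive. Put $q=2^{t-1}$, $n=\ell t$ and $\mathcal R=\mathbb F_2[x]/(x^t-1)$. Let $\bar a$ denote the reduction of $a\in\mathcal R$ modulo $1+x+\dots+x^{t-1}$. The map $a\mapsto(a(1),\bar a)$ identifies $\mathcal R$ with $\mathbb F_2\times\mathbb F_q$.

**Definition 1 (Ensemble and Balanced Noise).** Fix $A_0\in\mathbb F_2^{m\times k}$. The ensemble $\mathcal B$ consists of the kernels in $\mathcal R^\ell$ of the matrices $\mathbf H=[I_m\mid A]$ with $A\in\mathcal R^{m\times k}$ and $A(1)=A_0$. A noise vector $N\in\mathcal R^\ell$, independent of the code, is *balanced* if $\mathbf H(1)N(1)$ is uniform on $\mathbb F_2^m$.

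For $k=m=1$ and $A_0=1$, these are the odd-weight double circulant codes of [YL24]. Balance is then their hypothesis that $N$ has even weight with probability $1/2$. Approximate balance is necessary for smoothing, because $\mathbf H(1)N(1)$ is part of the syndrome.

For $C$ uniform in $\mathcal B$ and $h\le n$, define
$$M(N)=\mathbb E_C\,2^{\rho D_\alpha(C,N)},\qquad M^*(h)=\max\{M(N):N\text{ balanced},\ H_\alpha(N)\ge h\}.$$
We measure entropy on the scale
$$h(\Delta)=\ell+(m+\Delta)(t-1)=n(1-R)+\Delta t+O(1),$$
and for real $j$ we put
$$\Lambda_j=j\,\frac{\alpha-2}{\alpha-1}.$$

We now pass to the field. Write $x=(x',x'')\in\mathbb F_q^m\times\mathbb F_q^k$. For $A\in\mathbb F_q^{m\times k}$, $s\in\mathbb F_q^m$ and a function $u$ on $\mathbb F_q^\ell$, set
$$\Pi(A,s)=\{x:x'+Ax''=s\},\qquad Xu(A,s)=\sum_{x\in\Pi(A,s)}u(x),\qquad [u]_p=q^{-m}\sum_x|u(x)|^p.$$
To a distribution $P$ on $\mathbb F_q^\ell$ we attach
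$$v=q^mP,\qquad f_P=Xv,\qquad \Gamma_\Delta(P)=q^{\rho\Delta}[v]_\alpha=q^{\rho(m+\Delta)}\,2^{-\rho H_\alpha(P)}.$$
Thus $f_P(A,\cdot)$ is the density of the syndrome. Note that $\Gamma_\Delta^{1/\alpha}$ satisfies the triangle inequality.

**Lemma 1 (Reduction to the Field).** Let $N$ be balanced, and let $P_\sigma$ be the law of $\bar N$ given $\mathbf H(1)N(1)=\sigma$. Then
$$2^{\rho D_\alpha(C,N)}=2^{-m}\sum_\sigma\|f_{P_\sigma}(\bar A,\cdot)\|_\alpha^\alpha,\qquad 2^{-m}\sum_\sigma\Gamma_\Delta(P_\sigma)\le2^{\rho(h(\Delta)-H_\alpha(N))}.$$
Conversely, for every $P$ there is a balanced $N$ with all $P_\sigma=P$ and with equality in the second relation.

*Proof.* Given its syndrome, $U_C+N$ is uniform on a coset of $C$. Hence $D_\alpha(C,N)=D_\alpha(\mathbf HN\|U)$. Splitting $\mathbf HN$ into its two components gives the identity.

Each number $2^{-m}P_\sigma(x)$ is a sum of $2^k$ point probabilities of $N$. By convexity,
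$$\sum_{\sigma,x}(2^{-m}P_\sigma(x))^\alpha\le2^{k\rho}\,2^{-\rho H_\alpha(N)},$$
which rearranges to the inequality. For the converse, take $\bar N\sim P$ and an independent uniform $N(1)$. ∎

A uniform code in $\mathcal B$ corresponds to a uniform $\bar A$. From now on we omit the bar when working over $\mathbb F_q$.

### 2.3 Inequalities

We use the Riesz–Thorin theorem in the following form. A linear operator with $L^2$ norm at most $a$ and $L^\infty$ norm at most $b$ has $L^\alpha$ norm at most $a^{2/\alpha}b^{1-2/\alpha}$.

Section 4.2 also uses the finite field Kakeya maximal inequality.

**Lemma 2 ([EOT10, Theorem 1.3]).** For $u:\mathbb F_q^{m+1}\to[0,\infty)$, let $u^*(\omega)$ be the largest sum of $u$ along a line of direction $\omega$. For a uniform direction,
$$\mathbb E_\omega\,u^*(\omega)^{m+1}=O\Big(\sum_xu(x)^{m+1}\Big).$$

## 3 Random Quasi-Cyclic Code Smoothing: The Moment

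Let $A$ and $s$ be uniform and independent, and write $\Pi=\Pi(A,s)$. Lemmas 3–5 hold for every prime power $q$.

**Lemma 3 (Averaging Lemma).** Any $i$ affinely independent points all lie in $\Pi$ with probability at most $q^{-mi}$, with equality for $i=1$. Consequently, for $u\ge0$,
$$\mathbb E\,Xu=[u]_1,\qquad \operatorname{Var}(Xu)\le[u]_2.$$

*Proof.* The flat $\Pi$ is the graph of the uniformly random affine map $x''\mapsto s-Ax''$. If the components $x''$ of the points are affinely independent, their images are independent and uniform, so the probability is $q^{-mi}$. Otherwise it is zero, since an affine dependence among these components would lift to the graph. The consequences follow from the cases $i=1,2$. ∎

### 3.1 Upper Bound

We remove from each coset its heaviest $j$-dimensional flat. The remaining mass is in general position and has a bounded moment of order $j+2$. The removed flat has only $q^j$ points, which makes interpolation efficient.

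**Lemma 4.** Let $1\le j\le k$ be an integer, and suppose that $\Gamma=\Gamma_{\Lambda_j}(P)\le2^{m+\alpha}$.

(a) If $j=k$ or $j+2>\alpha$, then $\mathbb Ef_P^\alpha\le1+\Gamma+O(q^{-c})$.

(b) If $j+2=\alpha$, then $\mathbb Ef_P^\alpha\le1+(1+\Gamma^{1/\alpha})^\alpha+O(q^{-c})$.

*Proof.* Write $f=f_P$ and $\theta=q^{j/\rho}$. We have $\mathbb Ef=1$. Lemma 3 and Jensen's inequality under $P$ give
$$\operatorname{Var}f\le[v]_2\le[v]_\alpha^{1/\rho}=O(\theta^{-(\alpha-2)}).$$
Let $\mathcal E$ be the event $f>1+\theta^{3/4}$. By Chebyshev's inequality,
$$\Pr(\mathcal E)=O(\theta^{-(\alpha-2)-3/2})=O(q^{-j}\theta^{-1/2}).\tag{1}$$

*Light cosets.* Outside $\mathcal E$, Taylor's theorem gives
$$f^\alpha\le1+\alpha(f-1)+\tfrac{\alpha\rho}{2}(1+\theta^{3/4})^{\alpha-2}(f-1)^2.$$
The right side is nonnegative on $\mathcal E$. Taking its expectation over the whole space therefore yields
$$\mathbb E[f^\alpha\mathbf 1_{\mathcal E^c}]\le1+O(\theta^{-(\alpha-2)/4}).\tag{2}$$

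*Heavy cosets.* In each $\Pi$, choose a $j$-dimensional affine subspace $\Pi'$ of largest $v$-mass. Let $B=\{x:v(x)>q^{-j}\}$, so that $|B|\le q^{m+j}$. Write $f=f_0+f_1+f_2$, where the three terms are the $v$-masses of
$$\Pi\setminus\Pi',\qquad\Pi'\cap B,\qquad\Pi'\setminus B.$$
Since $|\Pi'|=q^j$, we have $f_2\le1$. Hence $\|f_2\mathbf 1_{\mathcal E}\|_\alpha=O(q^{-c})$.

To bound $f_0$, choose $j+2$ affinely independent points of $\Pi$ one at a time. Before each choice, the previous points lie in some $j$-dimensional flat of $\Pi$. The points still available therefore have mass at least $f_0$. It follows that
$$f_0^{j+2}\le\sum_{\substack{x_1,\dots,x_{j+2}\in\Pi\\ \text{affinely independent}}}v(x_1)\cdots v(x_{j+2}).$$
Lemma 3 now gives $\mathbb Ef_0^{j+2}\le[v]_1^{j+2}=1$. In case (a), either $j=k$ and $f_0=0$, or Hölder's inequality gives
$$\|f_0\mathbf 1_{\mathcal E}\|_\alpha\le\Pr(\mathcal E)^{1/\alpha-1/(j+2)}=O(q^{-c}).$$
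In case (b), $\|f_0\|_\alpha\le1$.

To bound $f_1$, keep $\mathcal E$, $B$ and all the flats $\Pi'$ fixed, and define the linear operator
$$Tu(A,s)=\mathbf 1_{\mathcal E}(A,s)\sum_{x\in\Pi'\cap B}u(x).$$
Give each point of $\mathbb F_q^\ell$ measure $q^{-m}$. The $L^\infty$ norm of $T$ is at most $q^j$. For the $L^2$ norm, put $w=|u|\mathbf 1_B$. By Lemma 3 and Cauchy–Schwarz,
$$\|Tu\|_2\le\|Xw-[w]_1\|_2+[w]_1\Pr(\mathcal E)^{1/2}\le[u]_2^{1/2}\Big(1+\big(q^{-m}|B|\Pr(\mathcal E)\big)^{1/2}\Big).$$
By (1), the last factor is $1+O(\theta^{-1/4})$. The Riesz–Thorin theorem gives
$$\|f_1\mathbf 1_{\mathcal E}\|_\alpha^\alpha=\|Tv\|_\alpha^\alpha\le(1+O(q^{-c}))\,q^{j(\alpha-2)}[v]_\alpha=\Gamma+O(q^{-c}).$$

By the triangle inequality, $\|f\mathbf 1_{\mathcal E}\|_\alpha$ is at most $\Gamma^{1/\alpha}+O(q^{-c})$ in case (a), and at most $1+\Gamma^{1/\alpha}+O(q^{-c})$ in case (b). Raise this to the power $\alpha$ and add (2). ∎

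### 3.2 Lower Bound

**Lemma 5.** Let $1\le j\le k$ be an integer and let $q^{-1}\le\gamma\le q^{\rho-j}$. For any distribution of $A$, there is a $P$ with $\Gamma_{\Lambda_j}(P)\le\gamma$ and
$$\mathbb Ef_P^\alpha\ge1-q^{-j}+(\gamma^{1/\alpha}-q^{-1/\alpha})^\alpha.$$

*Proof.* First let $A$ be uniform. The subspace
$$V=\{x:x'_1=0,\ x''_i=0\text{ for }i>j\}$$
has dimension $m-1+j$. Hence $\Gamma_{\Lambda_j}(U_V)=q^{\rho-j}$, while $\Gamma_{\Lambda_j}(U)\le q^{-1}$. Take
$$P=\delta U_V+(1-\delta)U,\qquad\delta=(\gamma^{1/\alpha}-q^{-1/\alpha})\,q^{-(\rho-j)/\alpha}\in[0,1].$$
The triangle inequality gives $\Gamma_{\Lambda_j}(P)\le\gamma$.

The syndrome is uniform unless $A_{11}=\dots=A_{1j}=0$. That event has probability $q^{-j}$, and on it $f_P\ge\delta q$ whenever $s_1=0$. Thus
$$\mathbb Ef_P^\alpha\ge1-q^{-j}+q^{-j-1}(\delta q)^\alpha,$$
which is the stated bound.

Now let $A$ have any distribution. For $Z\in\mathbb F_q^{m\times k}$, let $P_Z$ be the image of $P$ under the bijection $x\mapsto(x'-Zx'',x'')$. It has the same entropy as $P$, and $f_{P_Z}(A,s)=f_P(A-Z,s)$. Averaging over a uniform $Z$ recovers the uniform case, so some $P_Z$ satisfies the bound. ∎

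### 3.3 The Exact Threshold

Put
$$d=\min\{k,\lfloor\alpha\rfloor-1\},\qquad d'=\min\{k,\lceil\alpha\rceil-2\}.$$
These numbers agree unless $\alpha\in\{3,\dots,k+1\}$, in which case $d'=d-1$.

**Theorem 1 (Smoothing Threshold for the Moment).**

(i) Uniformly for $0\le g\le n-h(\Lambda_d)$,
$$M^*(h(\Lambda_d)+g)=1+2^{-(\alpha-1)g}+O(q^{-c}).$$

(ii) For fixed $\Delta<\Lambda_{d'}$, we have $M^*(h(\Delta))=\Omega(q^c)$.

(iii) If $\alpha\in\{3,\dots,k+1\}$ and $\Delta$ is fixed with $\Lambda_{d'}<\Delta<\Lambda_d$, then $M^*(h(\Delta))=2+O(q^{-c})$.

All three lower bounds hold for every probability distribution on $\mathcal B$. In particular, expurgating the ensemble does not lower the threshold.

*Proof.* (i) Let $N$ be balanced with $H_\alpha(N)\ge h(\Lambda_d)+g$. By Lemma 1, the numbers $\Gamma_{\Lambda_d}(P_\sigma)$ have average at most $2^{-\rho g}$, so each is at most $2^m$. Either $d=k$ or $d+2>\alpha$. Apply Lemma 4(a) and average over $\sigma$ to obtain the upper bound.

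For the lower bound, apply Lemma 5 with $j=d$ and $\gamma=2^{-\rho g}\le1\le q^{\rho-d}$, and lift the result by Lemma 1. If $\gamma<1/q$, uniform noise suffices.

(ii) Since $d'<\rho$, the number $\eta=\min\{\rho-d',\,\rho(\Lambda_{d'}-\Delta)\}$ is positive. Lemma 5 with $j=d'$ and $\gamma=q^\eta$ gives a distribution with $\Gamma_\Delta\le1$ and moment $\Omega(q^\eta)$. Lift it by Lemma 1.

(iii) The lower bound follows from (i) with $g=0$, because $M^*$ is nonincreasing. For the upper bound, Lemma 1 gives $\Gamma_{\Lambda_{d'}}(P_\sigma)\le2^mq^{-\rho(\Delta-\Lambda_{d'})}$. Since $d'+2=\alpha$, Lemma 4(b) applies. ∎

**Example 1.** Let $k\ge2$. As $\alpha$ increases from $2$ to $3$, the price rises from $0$ to half a block. At $\alpha=3$ it jumps to one block. For $k=m=1$ there are no jumps, and the threshold entropy per bit is $1-\frac1{2(\alpha-1)}+o(1)$.

**Example 2.** The loss also occurs for Bernoulli noise. Take $k=m=1$, $A_0=1$, $\alpha=8$ and bit-flip probability $0.27$. Put $\psi(z)=\frac12((1+z)^8+(1-z)^8)$. Since $\psi(0.46)<10.33$,
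$$H_8(N)/n=1-\tfrac17\log\psi(0.46)>0.51.$$
The moment for random linear codes of rate $1/2$ therefore tends to $1$ [PB24]. The code with $A=1$, however, has independent syndrome bits of bias $0.46^2$, and $\psi(0.46^2)>2.39$. This code alone gives $M(N)\ge2^{1-t}\,2.39^t>1.19^t$.

### 3.4 Other Block Lengths

The estimates above hold for each admissible $t$, with constants independent of $t$. That there are infinitely many such $t$ is a case of Artin's conjecture. The next result covers a set of primes of density one unconditionally. Indeed, the order of $2$ is at most $y$ for at most $y^2$ primes, since each of them divides $\prod_{i\le y}(2^i-1)$.

**Corollary 1.** Let $t\to\infty$ through primes for which the order $b$ of $2$ modulo $t$ satisfies $b/\log t\to\infty$, and keep Definition 1. Then $M(N)\to1$ uniformly over balanced noise with
$$H_\alpha(N)\ge n-(k-\Lambda_d)b+2\log t.$$
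Conversely, some balanced noise with $H_\alpha(N)\ge n-(k-\Lambda_d)b$ has $M(N)\ge2-o(1)$.

*Proof.* Now $\mathcal R\cong\mathbb F_2\times\mathbb F_q^J$, with $q=2^b$ and $J=(t-1)/b$. Let $Y=q^{-k}X$ be the operator that averages over $\Pi$. It is a contraction on $L^\alpha$. We claim that, for $w\ge0$ on $\mathbb F_q^\ell$,
$$\|Yw\|_\alpha\le a\|w\|_1+\beta\|w\|_\alpha,\qquad a=1+O(q^{-c}),\quad\beta=O\big(q^{-(k-\Lambda_d)\rho/\alpha}\big),\tag{3}$$
where we may take $a\ge1$.

By homogeneity, let $w=q^\ell P$. Then $Yw=f_P$, and $\Gamma=\Gamma_{\Lambda_d}(P)$ equals $q^{-(k-\Lambda_d)\rho}\|w\|_\alpha^\alpha$. If $\Gamma\le1$, Lemma 4(a) gives (3). Otherwise apply that lemma to $\delta P+(1-\delta)U$ with $\delta=\Gamma^{-1/\alpha}$, whose parameter is at most $2^\alpha$. This gives $\delta\|f_P\|_\alpha=O(1)$, and (3) follows.

For a function of $J$ variables, apply (3) in the first variable and the triangle inequality in the others. If $\mathbb E_1$ averages over the first variable, this gives
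$$\|Y^{\otimes J}w\|_\alpha\le a\|Y^{\otimes(J-1)}\mathbb E_1w\|_\alpha+\beta\|w\|_\alpha.$$
By induction, $\|Y^{\otimes J}w\|_\alpha\le a^J(\|w\|_1+J\beta\|w\|_\alpha)$.

The proof of Lemma 1 shows that $M(N)$ is the average of $\|Y^{\otimes J}w_\sigma\|_\alpha^\alpha$, where the conditional densities satisfy $\|w_\sigma\|_\alpha^\alpha\le2^m2^{\rho(n-H_\alpha(N))}$. Under the entropy hypothesis, $J\beta\|w_\sigma\|_\alpha=O(t^{1-2\rho/\alpha})\to0$. Also $a^J\to1$, which proves the first assertion.

For the second, use Lemma 5 with $j=d$ and $\gamma=1$ in one factor $\mathbb F_q$, and independent uniform noise in all other factors. ∎

## 4 Random Quasi-Cyclic Code Smoothing: The Mean

We return to the case where $2$ is primitive modulo $t$. The noise in Lemma 5 harms only a small fraction of the codes, so it does not prevent $\mathbb E_CD_\alpha(C,N)\to0$. Subfields provide an obstruction that affects all codes at once.

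### 4.1 Noise That No Code in the Ensemble Smooths

The construction uses the graph of $z\mapsto z^r$, a standard example of a scattered space [BL00].

**Theorem 2 (Subfield Obstruction).** Let $e$ divide $t-1$, with $2\le e\le\alpha$, and put $\Delta=\Lambda_{1-1/e}$. For $0\le g\le n-h(\Delta)$, there is a balanced $N$ with $H_\alpha(N)\ge h(\Delta)+g$ such that every $C\in\mathcal B$ satisfies
$$2^{(\alpha-1)D_\alpha(C,N)}\ge1+2^{-(\alpha-1)g}-O(q^{-c}).$$

The choice $e=2$ is always available. The optimal smoothing bound therefore fails for these ensembles in every order $\alpha>2$.

*Proof.* Write $q=r^e$. Choose $\omega\in\mathbb F_q^\times$ and $z\in\mathbb F_q$ uniformly and independently, and put
$$\xi=\omega^{r-1},\qquad y=z^r+z\xi.$$
For fixed $\xi$, the map $z\mapsto z^r+z\xi$ is additive with kernel $\omega\mathbb F_r$. Hence $\Pr(y=0)=r/q$, and $(y,\xi)$ is uniform on a set of size
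$$\frac qr\cdot\frac{q-1}{r-1}\ge\frac{q^2}{r^2}.$$
For every $a\in\mathbb F_q$,
$$y+a\xi=a^r+(z+a)^r+(z+a)\xi.$$
Since $z+a$ is uniform and independent of $\xi$, we obtain
$$\Pr(y+a\xi=a^r)=r/q\qquad\text{for every }a.\tag{4}$$

Let $P_0$ be the law of the vector with $x'_1=y$ and $x''_1=\xi$, the other coordinates of $x'$ independent and uniform, and the other coordinates of $x''$ zero. Then
$$\Gamma_\Delta(P_0)\le q^{\rho\Delta-\rho(1-2/e)}=r^\alpha/q,\qquad\Gamma_\Delta(U)\le1/q.$$
Put $\gamma=2^{-\rho g}$. If $\gamma<1/q$, uniform noise suffices. Otherwise take
$$P=\delta P_0+(1-\delta)U,\qquad\delta=(\gamma^{1/\alpha}-q^{-1/\alpha})\,q^{1/\alpha}/r.$$
Here $\delta\le1$ because $e\le\alpha$, and $\Gamma_\Delta(P)\le\gamma$ by the triangle inequality.

Fix any $A$. By (4), $f_P(A,s)=\delta r+1-\delta$ on the set $\{s:s_1=A_{11}^r\}$, which has measure $1/q$. The integral of $f_P(A,\cdot)$ over the complement is at least $1-r/q$. Jensen's inequality gives
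$$\|f_P(A,\cdot)\|_\alpha^\alpha\ge(1-r/q)^\alpha+(\delta r)^\alpha/q\ge1+\gamma-O(q^{-c}).$$
Lemma 1 lifts $P$ to the required noise. ∎

### 4.2 Less Than One Block Suffices

**Lemma 6.** Let $u:\mathbb F_q^\ell\to[0,1]$ and $1\le K\le q$. Then
$$\Pr_A\Big(\max_sXu(A,s)\ge K\Big)=O\Big(K^{-(m+1)}\sum_xu(x)\Big).$$

*Proof.* The kernels of the matrices $[I_m\mid A]$ are $q^{mk}$ distinct subspaces of dimension $k$, out of at most $4q^{mk}$. It therefore suffices to treat a uniform $k$-dimensional subspace $L$.

Choose a uniform hyperplane $L'$ of $L$. Define $u_{L'}$ on $\mathbb F_q^\ell/L'\cong\mathbb F_q^{m+1}$ as the minimum of $1$ and the $u$-mass of the coset.

Suppose that some coset of $L$ has mass at least $K$. Scale $u$ down on this coset so that its mass is exactly $K$, and let $y_1,\dots,y_q$ be the resulting masses of the cosets of $L'$ inside it. A nonzero vector of $L$ lies in $L'$ with probability at most $1/q$. Hence
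$$\mathbb E_{L'}\sum_iy_i^2\le K+K^2/q\le2K.$$
Since $\min\{1,y\}\ge y-y^2/4$, it follows that $\mathbb E_{L'}\,u_{L'}^*(L/L')\ge K/2$.

Given $L'$, the direction $L/L'$ is uniform. Jensen's inequality and Lemma 2 now give
$$(K/2)^{m+1}\Pr(L\text{ has such a coset})\le\mathbb E\,u_{L'}^*(L/L')^{m+1}=O\Big(\sum_xu(x)\Big),$$
where we used $\sum u_{L'}^{m+1}\le\sum u$. ∎

**Theorem 3 (Smoothing in the Mean).** Let $N$ be balanced.

(i) If $m=1$, $g\ge0$ and $H_\alpha(N)\ge h(1-2/\alpha)+g$, then $\mathbb E_CD_\alpha(C,N)=O(2^{-g/2})$.

(ii) For any $m$, fix $\Delta>\frac{m(\alpha-2)}{m(\alpha-1)+1}$. If $H_\alpha(N)\ge h(\Delta)$, then $\mathbb E_CD_\alpha(C,N)=O(q^{-c})$.

*Proof.* Norms in this proof are taken over $s$, with $A$ fixed. By Lemma 1, $D_\alpha(C,N)$ is at most the sum of the $2^m$ nonnegative numbers $\frac\alpha\rho\log\|f_{P_\sigma}\|_\alpha$. Fix $P=P_\sigma$ and write $f=f_P$. Then
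$$\tfrac\alpha\rho\log\|f\|_\alpha\le\min\{3\|f-1\|_\alpha,\ m\log q\}.\tag{5}$$

(i) On a space of $q$ points, $\|f-1\|_\alpha\le q^{1/2-1/\alpha}\|f-1\|_2$. Lemmas 1 and 3 give
$$\mathbb E_A\|f-1\|_\alpha^2\le q^{1-2/\alpha}[v]_\alpha^{1/\rho}=O(2^{-g}).$$
Now apply (5).

(ii) We may assume $\Delta<1$. By Lemma 1, $[v]_\alpha=O(q^{-\rho\Delta})$. The hypothesis on $\Delta$ is equivalent to
$$(\alpha-2)\frac{m+\Delta}{m+1}<\rho\Delta.$$
We can therefore fix $\eta>0$ so that $K=q^{(m+\Delta)/(m+1)+\eta}$ satisfies $K\le q$ and $K^{\alpha-2}\le q^{\rho\Delta-\eta}$.

Put $\tau_i=2^iq^{-\Delta}$. Split $v$ into the $O(\log q)$ pieces
$$v_0=v\mathbf 1_{\{v\le\tau_0\}},\qquad v_i=v\mathbf 1_{\{\tau_{i-1}<v\le\tau_i\}}\quad(i\ge1).$$
Each $v_i/\tau_i$ takes values in $[0,1]$ and has sum at most $q^{m+\Delta}$. Let $\mathcal G$ be the set of matrices $A$ such that $Xv_i(A,s)\le\tau_iK$ for all $i$ and $s$. By Lemma 6, $\Pr(\mathcal G^c)=O(q^{-\eta}\log q)$.

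For each $A$, the mean of $Xv_i$ over $s$ is $[v_i]_1$. On $\mathcal G$ we therefore have $|Xv_i-[v_i]_1|\le\tau_iK$, and Lemma 3 gives
$$\mathbb E_A\big[\mathbf 1_{\mathcal G}\|Xv_i-[v_i]_1\|_\alpha^\alpha\big]\le K^{\alpha-2}\,\tau_i^{\alpha-2}[v_i]_2.$$
The factor $\tau_i^{\alpha-2}[v_i]_2$ is at most $2^{\alpha-2}[v]_\alpha$ for $i\ge1$, and at most $\tau_0^\rho$ for $i=0$. In both cases the right side is $O(q^{-\eta})$. Summing over the pieces gives
$$\mathbb E_A\big[\mathbf 1_{\mathcal G}\|f-1\|_\alpha\big]=O(q^{-\eta/\alpha}\log q).$$
Use the first bound of (5) on $\mathcal G$ and the second on its complement. ∎

**Corollary 2 (Exact Threshold for One Check Block).** Let $m=1$, and let $\alpha\ge3$ be an integer dividing $t-1$. For $0\le g\le n-h(1-2/\alpha)$, the largest value of $\mathbb E_CD_\alpha(C,N)$ over balanced noise with $H_\alpha(N)\ge h(1-2/\alpha)+g$ lies between
$$\tfrac1\rho\log(1+2^{-\rho g})-O(q^{-c})\qquad\text{and}\qquad O(2^{-g/2}).$$

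*Proof.* We have $\Lambda_{1-1/\alpha}=1-2/\alpha$. Combine Theorem 2 for $e=\alpha$ with Theorem 3(i). ∎

## 5 Application to Security Reductions

A reduction based on Rényi divergence replaces a uniform syndrome by $\mathbf HN$ and bounds the growth of an adversary's success probability [BLR+18]. For an event $E$, put
$$p_N=\Pr((\mathbf H,\mathbf HN)\in E),\qquad p_U=\Pr((\mathbf H,U)\in E).$$
The results of Section 3 determine how much entropy this step needs.

**Corollary 3 (Probability Preservation).** Let the code be uniform in $\mathcal B$. If $N$ is balanced and $H_\alpha(N)\ge h(\Lambda_{d'})$, then every event satisfies
$$p_N=O\big(p_U^{1-1/\alpha}\big).$$
For each fixed $\Delta<\Lambda_{d'}$, some balanced $N$ with $H_\alpha(N)\ge h(\Delta)$ and some efficiently decidable event violate this bound by a factor $\Omega(q^c)$.

*Proof.* Hölder's inequality gives $p_N\le M(N)^{1/\alpha}p_U^{1-1/\alpha}$. Either $d'=k$ or $d'+2\ge\alpha$, so Lemmas 1 and 4 give $M(N)=O(1)$.

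For the converse, take the noise from the proof of Theorem 1(ii). Let $E$ be the event that $A_{11}=\dots=A_{1d'}=s_1=0$ in the field component. Then $p_U=q^{-d'-1}$ and $p_N\ge\delta q^{-d'}$, with $\delta$ as in Lemma 5. Hence
$$p_N/p_U^{1-1/\alpha}\ge\delta q^{(\rho-d')/\alpha}=q^{\eta/\alpha}-q^{-1/\alpha}.\qquad∎$$

This limits reductions that assume only balance and an entropy bound. It does not give an attack on any particular scheme.

## 6 Conclusion

Above order two, the quasi-cyclic ensembles studied here need a constant fraction more entropy than random linear codes in the worst case. For the exponential moment we determined this price in every real order above two and for every fixed number of blocks. For the mean divergence it is positive and less than one block, and we determined it when there is one check block and the order is an integer dividing $t-1$. Its exact value in the remaining cases is open.
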